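# On Systems of Variational Inclusions: Solvability for All Data in Infinite-Dimensional Hilbert Space Reduces to the Contraction Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which finite systems of operator equations and variational inclusions are solvable for all data in an infinite-dimensional real Hilbert space. The systems are built from real linear combinations and operators of one variable. Each operator may occur any number of times and ranges over a class defined by strict inequalities of monotonicity and Lipschitz type. We prove that such a system is always solvable if and only if an identification of arguments and a linear substitution, both independent of the data, reduce it to the fixed point problem for a contraction. In that case a resolvent iteration converges linearly. Otherwise, all data become unsolvable after an arbitrarily small uniform perturbation. The characterization fails in finite dimensions, for affine operators and for gradients. As an application, we find the exact condition for unique solvability, over these classes, of the five-operator system of Noor, Noor and Al-Said.

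**Keywords:** Systems of variational inclusions, repeated operators, existence of solutions, contraction principle, resolvent methods, Hilbert spaces.

## 1. Introduction

Systems of variational inequalities and inclusions have been introduced in many forms, see [3, 14, 22]. They are usually studied by one method. The system is rewritten as a fixed point problem, and conditions are imposed which make the resulting map contractive or nonexpansive. Noor, Noor and Al-Said [14] treated a system with five operators in this way. They assumed that a solution exists and left unique solvability as an open problem.

In their system, three of the five operators are evaluated at two different points. The usual estimates treat the two evaluations as unrelated. This loses information, and in finite dimensions the lost information yields further existence theorems through Brouwer's theorem. It is therefore natural to ask which systems with repeated operators are solvable for all data in Hilbert space, and whether any of them needs more than the contraction principle.

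We answer this question for all finite systems with real linear couplings and operators of one variable from the classes of Definition 2.1. The numbers of equations and unknowns are arbitrary, and uniqueness is not assumed. In an infinite-dimensional Hilbert space, such a system is always solvable exactly when it has a *formal solution* (Theorem 4.1). This is a finite certificate which identifies some arguments and reduces what remains to a contraction. Thus the repetition of an operator helps only through the fact that equal arguments have equal values. For square systems that meet a regularity condition, existence, approximate existence and uniqueness, each required for all data, are equivalent (Theorem 4.2). This gives an exact answer to the question of [14] for these classes (Theorem 4.3).

The closest earlier results known to us come from robust control. For independent uncertain blocks, diagonally scaled small gain conditions are known to be necessary, see Megretski and Treil [12] and Shamma [18], and see [15] for implicit systems. Our Lemma 3.2 adapts the separation argument of that theory. For repeated nonlinearities, additional quadratic constraints are available [4, 21], although they need not survive in incremental form [10]. These works concern stability and gain bounds. The converses of Banach's theorem in [1, 5] are of a different kind, since they change the metric to suit one given map. The form of our theorem, and the term formal solution, are modelled on Merzlyakov's theorem for free groups [13].

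The main difficulty is that a system without a formal solution may have no affine and no finite-dimensional counterexample (Remark 4.1). Our counterexamples belong to the tradition of Kakutani [9] and Lin and Sternfeld [11]. They rest on a bounded, almost nonexpansive map which changes only finitely many coordinates of each vector. Altering distant coordinates is a classical device for continuous maps [2]. Here Hardy's inequality makes it compatible with prescribed monotonicity and Lipschitz constants.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Products of Hilbert spaces carry the Hilbert sum norm, and real matrices act on tuples of vectors in the usual way. For $x\neq0$, put
$$[y:x]=\frac{\|y\|}{\|x\|}\,e^{i\angle(x,y)},\qquad \angle(x,y)\in[0,\pi],\qquad [0:x]=0 .$$
This is the quotient used in the scaled relative graphs of Ryu, Hannah and Yin [16].

**Definition 2.1.** A *class* is a nonempty bounded set $\Omega\subset\mathbb C$ which is the intersection of finitely many open discs with real centres and at most one open half-plane with vertical boundary. A map $F:H\to H$ is *of type* $\Omega$ if all the numbers $[F(u)-F(u'):u-u']$, $u\ne u'$, lie in one compact subset of $\Omega$.

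The unit disc gives the strict contractions. For $0<r<\mu$, the class
$$\Omega(r,\mu)=\{z:\operatorname{Re}z>r,\ |z|<\mu\}$$
gives the maps which are $r'$-strongly monotone and $\mu'$-Lipschitzian for some $r'>r$ and $\mu'<\mu$. The disc $\Omega_0=\{|z-\frac12|<\frac12\}$ gives the resolvents $J_A=(I+A)^{-1}$ of all strongly monotone Lipschitzian operators $A:H\to H$.

Fix classes $\Omega_1,\dots,\Omega_p$, labels $\sigma:\{1,\dots,n\}\to\{1,\dots,p\}$ and matrices $P,Q\in\mathbb R^{m\times n}$, $R\in\mathbb R^{m\times q}$. By *data* we mean operators $F_s$ of type $\Omega_s$, $1\le s\le p$, and a vector $f\in H^q$. We study the problem of finding $u\in H^n$ such that
$$Pu+QF(u)=Rf,\qquad F(u)=\big(F_{\sigma(1)}(u_1),\dots,F_{\sigma(n)}(u_n)\big).\tag{1}$$

Every finite system of equations formed from unknowns and given vectors by real linear combinations and applications of the $F_s$ can be written as (1). One introduces an unknown for each argument, and gives a zero column of $Q$ to any unknown which is not an argument. Inclusions are covered because $a\in A(x)$ holds exactly when $x=J_A(u)$ and $a=u-J_A(u)$ for some $u$.

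We list some special cases.

**I.** The system of [14] asks, for given $\rho,\eta>0$, for $x,y\in H$ such that
$$\left.\begin{array}{l}0\in\rho T_1(y)+\rho A(g(x))+g(x)-g(y)\\ 0\in\eta T_2(x)+\eta A(h(y))+h(y)-h(x)\end{array}\right\}.\tag{2}$$
With $x=u_1$ and $y=u_2$, it takes the form (1) with $m=n=8$:
$$\left.\begin{array}{l}u_3=u_6=u_1,\quad u_4=u_5=u_2,\quad J_A(u_7)=g(u_1),\quad J_A(u_8)=h(u_4)\\ \rho T_1(u_5)+\rho(u_7-J_A(u_7))+g(u_1)-g(u_2)=0\\ \eta T_2(u_6)+\eta(u_8-J_A(u_8))+h(u_4)-h(u_3)=0\end{array}\right\}.\tag{3}$$

**II.** If $T_1=T_2=T$ and $g=h$, then each solution of $0\in T(x)+A(g(x))$ gives a solution of (2) with $y=x$, for all $\rho$ and $\eta$. This is the simplest use of an identification of arguments.

**III.** For $c>0$ and a strict contraction $F$, consider the problem of finding $u,v\in H$ such that
$$u+v-c\,[F(u+f_1)-F(u)]-c\,[F(v+f_1)-F(v)]=f_2 .\tag{4}$$
Here one operator occurs four times. We return to this equation in Remark 4.1.

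Each class is convex and symmetric about the real axis, so it contains a real number $c$. Replacing $F_s$ by $F_s-cI$ translates $\Omega_s$ and changes only the matrix $P$. *In all general arguments we therefore assume that $0\in\Omega_s$ for every $s$.*

Each disc or half-plane defining such a class $\Omega$ has the form $\{\gamma|z|^2-2\beta\operatorname{Re}z<1\}$ with $\gamma\ge0$. Let $\Gamma(\Omega)$ be the convex hull of these finitely many pairs $(\beta,\gamma)$. It does not contain $(0,0)$. To each pair in $\Gamma(\Omega)$ we attach the form
$$\psi(x,y)=\gamma\|y\|^2-2\beta\langle x,y\rangle .$$
Then $F$ is of type $\Omega$ if and only if there is $\theta\in[0,1)$ such that all increments $x=u-u'$, $y=F(u)-F(u')$ satisfy
$$\psi(x,y)\le\theta\|x\|^2\qquad\text{for all }(\beta,\gamma)\in\Gamma(\Omega).\tag{5}$$

We use two facts repeatedly. For fixed $x$, the vectors $y$ satisfying (5) form a convex set which contains $0$, and they obey $\|y\|\le\|x\|\sup_{z\in\Omega}|z|$. Moreover, changing $y$ by a vector of norm at most $\varepsilon\|x\|$ only replaces $\theta$ by $\theta+O(\varepsilon)$.

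## 3. Iterative algorithms

In this section, we define formal solutions and derive an iterative method from them. We then show what their absence implies.

**Definition 3.1.** A *merging* is a surjection $\pi:\{1,\dots,n\}\to\{1,\dots,k\}$ such that $\pi(j)=\pi(j')$ implies $\sigma(j)=\sigma(j')$. Each $l\le k$ inherits a label $\sigma_\pi(l)$.

The substitution $u_j=v_{\pi(j)}$ turns (1) into
$$P_\pi v+Q_\pi\big(\Phi_l(v_l)\big)_{l\le k}=Rf,\tag{6}$$
where $\Phi_l=F_{\sigma_\pi(l)}$. The matrices $P_\pi,Q_\pi$ are obtained by adding the merged columns. We shall also consider (6) with independently chosen maps $\Phi_l$ of type $\Omega_{\sigma_\pi(l)}$.

**Definition 3.2.** A real $k\times k$ matrix $W$ is *admissible* if there are pairs $(\beta_l,\gamma_l)\in\Gamma(\Omega_{\sigma_\pi(l)})$ and numbers $\lambda_l>0$ with the following property. Put $\kappa_l=(\beta_l^2+\gamma_l)^{1/2}>0$, and let $B,K,\Lambda$ be the diagonal matrices with entries $\beta_l,\kappa_l,\lambda_l$. Then, after reordering the indices,
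$$U=(K\Lambda)^{-1}(W+B)\Lambda$$
is block upper triangular, and its diagonal blocks have spectral norm at most $1$.

A *formal solution* of (1) consists of a merging $\pi$, an admissible $W$ and a matrix $N\in\mathbb R^{k\times q}$ such that
$$P_\pi W+Q_\pi=0,\qquad P_\pi N=R.\tag{7}$$

**Lemma 3.1.** Let $(\pi,W,N)$ be a formal solution. Let $\Phi_l$ be any maps of type $\Omega_{\sigma_\pi(l)}$ on any real Hilbert space $H$. Then each $I+\beta_l\Phi_l$ is bijective. If $Y_l=\Phi_l\circ(I+\beta_l\Phi_l)^{-1}$, then
$$z\mapsto(W+B)\big(Y_l(z_l)\big)_l+Nf\tag{8}$$
is a strict contraction for an equivalent norm on $H^k$. Consequently the equation
$$v=W\big(\Phi_l(v_l)\big)_l+Nf\tag{9}$$
has exactly one solution, and this solution satisfies (6).

**Proof.** Let $x,y$ be corresponding increments of $v_l$ and $\Phi_l(v_l)$. By (5), $\langle x,x+\beta_ly\rangle\ge\frac12\|x\|^2$. Thus $I+\beta_l\Phi_l$ is strongly monotone and Lipschitzian. By the usual contraction argument it is bijective, with a Lipschitzian inverse. Also,
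$$\|x+\beta_ly\|^2-\kappa_l^2\|y\|^2=\|x\|^2-\psi(x,y)\ge(1-\theta)\|x\|^2 .$$
Since $\|x+\beta_ly\|$ is at most a constant times $\|x\|$, all the maps $\kappa_lY_l$ are $\vartheta$-Lipschitzian for some $\vartheta<1$.

In the variable $\zeta=(K\Lambda)^{-1}z$, the map (8) is $\zeta\mapsto U\big(\lambda_l^{-1}Y_l(\kappa_l\lambda_l\zeta_l)\big)_l$ plus a constant. Let $d_i$ be the norm of the $i$-th block of an increment of $\zeta$. The $i$-th block of the increment of the image has norm at most $\vartheta d_i+\|U\|\sum_{i'>i}d_{i'}$. For the norm $\sum_iM^id_i$, the Lipschitz constant is therefore at most $\vartheta+\|U\|/(M-1)$. This is less than $1$ for large $M$.

The substitution $z_l=v_l+\beta_l\Phi_l(v_l)$ identifies the solutions of (9) with the fixed points of (8). Finally, (7) and (9) give (6). □

This fixed point formulation leads to the following method.

**Algorithm 3.1.** Given a formal solution and $z^{(0)}\in H^k$, compute, for $t=0,1,\dots$,
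$$v_l^{(t)}=(I+\beta_lF_{\sigma_\pi(l)})^{-1}\big(z_l^{(t)}\big),\qquad z^{(t+1)}=(W+B)\big(F_{\sigma_\pi(l)}(v^{(t)}_l)\big)_l+Nf,$$
and put $u_j^{(t)}=v^{(t)}_{\pi(j)}$.

By Lemma 3.1, $u^{(t)}$ converges linearly to a solution of (1). The bound on the rate depends only on the classes, the formal solution and the constant $\theta$ in (5).

**Lemma 3.2.** Let $E=\mathbb R^{m+1}$, and suppose that no formal solution has the merging $\pi$. Then there are linear maps $L_l:E\to E$ of type $\Omega_{\sigma_\pi(l)}$ and vectors $b\in E^k$, $c\in E^q$ such that
$$P_\pi v+Q_\pi(L_lv_l+tb_l)_l\neq tRc\qquad\text{for all }v\in E^k\text{ and all real }t\ne0.\tag{10}$$

**Proof.** We drop the subscript $\pi$. For $\xi\in E^m$, write $a=P^T\xi$, $b=Q^T\xi$ and $c=-R^T\xi$. We claim that, for any such matrices, at least one of the following holds:

(A) equations (7) hold for some admissible $W$ and some $N$;

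(B) there are $\xi$ with $(b,c)\ne0$ and linear maps $L_l$ of the required types with $a_l+L_l^*b_l=0$ for all $l$.

The claim proves the lemma. Indeed, under (B), equality in (10) would give $t(\|b\|^2+\|c\|^2)=0$ after taking the inner product with $\xi$.

We use induction on $k$. If $k=0$, then (A) holds when $R=0$, and (B) holds otherwise. Let $k\ge1$, and consider the finite list of numbers
$$\|b_l\|^2-\psi(b_l,-a_l),\tag{11}$$
where $l\le k$ and $\psi$ runs over the forms attached to the vertices of $\Gamma(\Omega_{\sigma_\pi(l)})$.

Suppose first that some $\xi$ makes all these numbers positive. Then $b_l\ne0$, and $z_l=[-a_l:b_l]$ belongs to $\Omega_{\sigma_\pi(l)}$. Identify a plane containing $a_l$ and $b_l$ with $\mathbb C$ so that $z_lb_l=-a_l$. Let $L_l$ be multiplication by $\bar z_l$ on this plane and zero on its orthogonal complement. Then (B) holds.

Suppose next that there is no such $\xi$. The list (11) depends linearly on the Gram matrix of $\xi$, which ranges over all positive semidefinite $m\times m$ matrices. So these lists form a convex cone which misses the open positive orthant. By separation, some nonzero nonnegative combination of the numbers (11) is nonpositive for all $\xi$.

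Let $S\neq\emptyset$ be the set of indices $l$ with positive total weight $\lambda_l^2$. For $l\in S$, let $(\beta_l,\gamma_l)$ be the weighted mean of the vertices. Taking the entries of $\xi$ on a line, we obtain
$$\sum_{l\in S}\lambda_l^2\big[(b_l-\beta_la_l)^2-\kappa_l^2a_l^2\big]\le0\qquad(\xi\in\mathbb R^m).$$
Let $P_S,Q_S$ consist of the columns indexed by $S$. The inequality says that $\|\Lambda(Q_S^T-BP_S^T)\xi\|\le\|\Lambda KP_S^T\xi\|$. Hence $\Lambda(Q_S^T-BP_S^T)=-U_S^T\Lambda KP_S^T$ for some matrix $U_S$ with $\|U_S\|\le1$. Equivalently,
$$Q_S=-P_SW_S,\qquad W_S=K\Lambda U_S\Lambda^{-1}-B .$$

Let $Z$ be the orthogonal projection of $\mathbb R^m$ whose kernel is the range of $P_S$. Then $ZP_S=ZQ_S=0$. Let $S'$ be the complement of $S$, and apply the induction hypothesis to $(ZP_{S'},ZQ_{S'},ZR)$.

If (B) holds there with $\xi$, then it holds for $(P,Q,R)$ with $Z\xi$ and with $L_l=0$ for $l\in S$. If (A) holds there with $W',N'$, then there are matrices $X,N_S$ such that
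$$P_{S'}W'+Q_{S'}=-P_SX,\qquad R-P_{S'}N'=P_SN_S .$$
In this case (A) holds with
$$W=\begin{pmatrix}W_S&X\\0&W'\end{pmatrix},\qquad N=\begin{pmatrix}N_S\\N'\end{pmatrix}.\qquad\square$$

## 4. Main Results

In this section, we show that formal solutions are also necessary. Lemma 3.2 does not yet give a counterexample, because it assigns different maps to different occurrences of one operator. We must combine these maps into single operators without knowing where a solution would lie.

In a Hilbert sum $\bigoplus_{i\ge0}Z_i$ we denote coordinates by superscripts. We call a vector *finite* if only finitely many of its coordinates are nonzero.

**Lemma 4.1.** For every Hilbert sum $Z=\bigoplus_{i\ge0}Z_i$ and all $\varepsilon,\delta>0$, there is a map $\Theta:Z\to Z$ with the following properties.

(i) For every $z$, we have $\|\Theta(z)\|\le\delta$, and $z-\Theta(z)$ is finite.

(ii) For all $z,z'$, we have $\Theta(z)-\Theta(z')=D(z-z')+e$, where $\|e\|\le\varepsilon\|z-z'\|$ and $D$ multiplies the $i$-th coordinate by a number $d_i\in[0,1]$ depending on $z,z'$.

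**Proof.** Choose a $C^1$ function $\phi:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes on $[\delta^2,\infty)$ and satisfies $|s\phi'(s)|\le\varepsilon/4$. This is possible because $ds/s$ is not integrable at $0$. Put
$$\tau_i=\sum_{j\ge i}\|z^j\|^2,\qquad\Theta(z)^i=\phi(\tau_i)z^i .$$
The numbers $\tau_i$ decrease to $0$, and $\Theta(z)^i=0$ unless $\tau_i<\delta^2$. This gives (i).

The derivative of $\Theta(z)^i$ in a direction $w$ is
$$\phi(\tau_i)w^i+2\tau_i\phi'(\tau_i)\,\nu_iz^i,\qquad\nu_i=\frac1{\tau_i}\sum_{j\ge i}\langle z^j,w^j\rangle,\tag{12}$$
where $\nu_i=0$ if $\tau_i=0$. We bound the second term by Elliott's proof of Hardy's inequality [7]. Since $\langle z^i,w^i\rangle=\tau_i\nu_i-\tau_{i+1}\nu_{i+1}$, we have
$$2\nu_i\langle z^i,w^i\rangle\ge\nu_i^2\|z^i\|^2+\tau_i\nu_i^2-\tau_{i+1}\nu_{i+1}^2 .$$
Put $s_M=\sum_{i\le M}\nu_i^2\|z^i\|^2$. Summing and using the Cauchy–Schwarz inequality twice, we get
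$$s_M\le2\sqrt{s_M}\,\|w\|+\sum_{j>M}\|w^j\|^2 .$$
Hence $\sum_i\nu_i^2\|z^i\|^2\le4\|w\|^2$. The second terms in (12) therefore form a vector of norm at most $\varepsilon\|w\|$. Now take $w=z-z'$ and integrate (12) along the segment from $z'$ to $z$. This gives (ii), with $d_i$ the mean of $\phi(\tau_i)$ on the segment. □

Let $H$ be infinite-dimensional. Write $H=\bigoplus_{i\ge0}E_i$, where $E_i=E=\mathbb R^{m+1}$ for $i\ge1$ and $E_0$ is some Hilbert space.

**Lemma 4.2.** Suppose that (1) has no formal solution. Then there are constants $\theta<1$ and $C$ with the following property. For each $\varepsilon\in(0,1)$, there are maps $G_1,\dots,G_p:H\to H$ and $f^0\in H^q$ with $\|f^0\|\le C\varepsilon$ such that:

(i) $Pu+QG(u)-Rf^0$ is not finite for any $u\in H^n$;

(ii) for all $u,u'\in H$, we have $G_s(u)-G_s(u')=\mathcal L(u-u')+e$ with $\|e\|\le C\varepsilon\|u-u'\|$. Here $\mathcal L=\bigoplus_i\mathcal L_i$ depends on $s,u,u'$, and each $\mathcal L_i$ is a linear map of $E_i$ satisfying (5) for $\Omega_s$ and $\theta$.

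**Proof.** It suffices to work in the separable space $H_0=\bigoplus_{i\ge1}E_i$ and then compose the maps with the projection onto $H_0$. For each of the finitely many mergings $\pi$, take $L_{\pi,l},b_{\pi,l},c_\pi$ from Lemma 3.2. Let $M$ bound all their norms, and let $\theta$ be a common constant in (5).

A *test* $\alpha$ consists of a merging $\pi$ and open balls $V_{\alpha,1},\dots,V_{\alpha,k}$ in $H_0$. We require the radii to be rational and the centres to lie in a fixed countable dense set. We also require that balls with distinct indices and equal labels remain disjoint when their radii are doubled. There are countably many tests.

For each test, choose $\ell_\alpha$-Lipschitzian functions $\chi_{\alpha,l}:H_0\to[0,1]$ which equal $1$ on $V_{\alpha,l}$ and vanish outside the doubled ball. Choose $\delta_\alpha>0$ such that
$$\sum_\alpha(1+\ell_\alpha)\delta_\alpha\le\varepsilon .$$
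Partition $\{1,2,\dots\}$ into infinite sets $I_\alpha$, one for each test, and let $u^\alpha$ be the restriction of $u$ to $I_\alpha$. Let $\Theta_\alpha$ be the map of Lemma 4.1 on $\bigoplus_{i\in I_\alpha}E_i$, with parameters $\varepsilon$ and $\delta_\alpha$. Choose $t_i>0$ with $\sum_{i\in I_\alpha}t_i^2\le\delta_\alpha^2$.

For $i\in I_\alpha$, with $\pi$ the merging of $\alpha$, define
$$G_s(u)^i=\sum_{l:\ \sigma_\pi(l)=s}\chi_{\alpha,l}(u)\Big[L_{\pi,l}\,\Theta_\alpha(u^\alpha)^i+t_ib_{\pi,l}\Big],\qquad(f^0)^i=t_ic_\pi .\tag{13}$$
At most one term of the sum is nonzero. Each bracket, viewed as a vector indexed by $I_\alpha$, has norm at most $2M\delta_\alpha$. So the maps are well defined, and $\|f^0\|\le M\varepsilon$.

To prove (i), let $u\in H_0^n$. Let $\pi$ merge $j$ and $j'$ exactly when $\sigma(j)=\sigma(j')$ and $u_j=u_{j'}$, and write $u_j=v_{\pi(j)}$. Points $v_l$ with equal labels are distinct. Hence some test $\alpha$ with this merging has $v_l\in V_{\alpha,l}$ for all $l$. By Lemma 4.1(i), for all large $i\in I_\alpha$,
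$$G_{\sigma_\pi(l)}(v_l)^i=L_{\pi,l}v_l^i+t_ib_{\pi,l}\qquad(l\le k).$$
By (10), the $i$-th coordinate of $Pu+QG(u)-Rf^0$ is nonzero for all these $i$.

To prove (ii), split the increment of (13) into the change of the cutoffs and the change of the brackets. The first part has norm at most
$$2nM\sum_\alpha\ell_\alpha\delta_\alpha\|u-u'\|\le2nM\varepsilon\|u-u'\| .$$
By Lemma 4.1(ii), the second part differs by at most $M\varepsilon\|u-u'\|$ from $\mathcal L(u-u')$, where
$$\mathcal L_i=d_i\sum_{l:\ \sigma_\pi(l)=s}\chi_{\alpha,l}(u)L_{\pi,l}\qquad(i\in I_\alpha).$$
Each $\mathcal L_i$ is a convex combination of $0$ and the maps $L_{\pi,l}$, so it satisfies (5). □

**Theorem 4.1.** Let $H$ be an infinite-dimensional real Hilbert space. For any system (1), the following are equivalent.

(a) The system has a solution for all data on $H$.

(b) The system has a formal solution.

(c) For some merging $\pi$, the system (6) is solvable on $\mathbb R^{m+1}$ for all $f$ and all independently chosen affine maps $\Phi_l$ of type $\Omega_{\sigma_\pi(l)}$.

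If these conditions hold, then Algorithm 3.1 converges linearly to a solution for all data. If they fail, then for all data $(F,f)$ on $H$ and every $\delta>0$, there are data $(\tilde F,\tilde f)$ for which (1) has no solution and
$$\max_s\sup_{u\in H}\|\tilde F_s(u)-F_s(u)\|\le\delta,\qquad\|\tilde f-f\|\le\delta .$$

**Proof.** By Lemma 3.1, (b) implies (a), (c) and the convergence statement. By Lemma 3.2, (c) implies (b). It remains to assume that (b) fails and to construct $(\tilde F,\tilde f)$. This also shows that (a) fails.

Take $G$ and $f^0$ from Lemma 4.2, with $\varepsilon$ small. Increase $\theta<1$, independently of $\varepsilon$, so that it also serves for the $F_s$. Fix $s$ and omit it from the notation. Let $\mu$ be a Lipschitz constant of $F$, and assume that $\varepsilon\mu\le\frac12$. Let $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ be the map of Lemma 4.1 on $H^3=\bigoplus_iE_i^3$, with both parameters equal to $\varepsilon$.

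For fixed $u\in H$, Lemma 4.1(ii) shows that the map
$$w\mapsto F\big(u-\Theta_1(u,w,G(u))\big)$$
is $\varepsilon\mu$-Lipschitzian. Let $w(u)$ be its fixed point. Put
$$z(u)=(u,w(u),G(u)),\qquad\tilde F(u)=w(u)-\Theta_2(z(u))+\Theta_3(z(u)).$$
By Lemma 4.1(i),
$$\|\tilde F(u)-F(u)\|\le(\mu+2)\varepsilon,\qquad\tilde F(u)-G(u)\ \text{is finite}.\tag{14}$$

We check that $\tilde F$ has the required type. Let $x=u-u'$ and $y=w(u)-w(u')$. Let $D$ be given by Lemma 4.1(ii) for $z(u),z(u')$, and let $\mathcal L$ be given by Lemma 4.2(ii). We have
$$\|y\|\le\mu\big(\|x\|+\varepsilon\|z(u)-z(u')\|\big).$$
Since $G$ is Lipschitzian uniformly in $\varepsilon$, it follows that $\|z(u)-z(u')\|=O(\|x\|)$. Here and below the constants do not depend on $u,u',\varepsilon$.

The arguments of $F$ which give $w(u)$ and $w(u')$ therefore differ by $(I-D)x+O(\varepsilon\|x\|)$. So (5) yields
$$\psi((I-D)x,y)\le\theta\|(I-D)x\|^2+O(\varepsilon)\|x\|^2 .$$
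We also have
$$\tilde F(u)-\tilde F(u')=(I-D)y+D\mathcal Lx+O(\varepsilon\|x\|).$$
Using $\gamma\ge0$ and the convexity of the squared norm in each coordinate, we obtain
$$\begin{aligned}\psi\big(x,(I-D)y+D\mathcal Lx\big)&\le\psi((I-D)x,y)+\sum_id_i\,\psi(x^i,\mathcal L_ix^i)\\&\le\theta\sum_i\big((1-d_i)^2+d_i\big)\|x^i\|^2+O(\varepsilon)\|x\|^2\\&\le(\theta+O(\varepsilon))\|x\|^2 .\end{aligned}$$
Thus each $\tilde F_s$ is of type $\Omega_s$ when $\varepsilon$ is small.

Finally, choose a finite $f'$ with $\|f'-f\|\le\varepsilon$, and put $\tilde f=f'+f^0$. For small $\varepsilon$, the new data are within $\delta$ of the old. If $u$ solved (1) with the new data, then
$$Pu+QG(u)-Rf^0=Rf'+Q\big(G(u)-\tilde F(u)\big)$$
would be finite by (14). This contradicts Lemma 4.2(i). □

A system which is solvable for a larger family of operators, such as all nonexpansive maps or all maximal monotone $A$, satisfies (a). It must therefore have a formal solution as well.

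**Remark 4.1.** In infinite dimensions, equation (4) is solvable for all data if and only if $c\le1$. For $c\le1$, the identification $v=u+f_1$ reduces it to the contraction equation
$$u=\tfrac c2\,[F(u+2f_1)-F(u)]+\tfrac12(f_2-f_1).$$

For $c>1$, we show that condition (c) fails. Take $f_1\ne0$ and $f_2=0$. Mergings which force $f_1=0$ give no solution. If no shifted argument is merged with an unshifted one, use $I/(2c)$ at the shifted arguments and $-I/(2c)$ at the others. The only remaining mergings identify $v$ with $u+f_1$, or $u$ with $v+f_1$. The merged terms then cancel, and we use $I/c$ at the remaining shifted argument and $-I/c$ at the remaining unshifted one. In every case the left side of (4) equals $-f_1$, so there is no solution.

On the other hand, (4) is solvable for **every** $c$ in three situations.

- If $F$ is affine, the brackets are constant.
- If $H$ is finite-dimensional, the brackets are bounded and Brouwer's theorem applies.
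- If $F=\nabla\varphi$, then (4) reads $\nabla\omega(u)+\nabla\omega(v)=f_2$, where $\omega(u)=\frac12\|u\|^2-c[\varphi(u+f_1)-\varphi(u)]$ grows quadratically. By Stegall's principle [19], a bounded continuous function on a closed ball of $H$ attains its minimum after subtracting $\langle y,\cdot\rangle$, for a residual set of $y$. Applied to large balls, this shows that the range $\mathcal R$ of $\nabla\omega$ is residual. Hence $\mathcal R$ meets $f_2-\mathcal R$.

So Theorem 4.1 is false in each of these three settings.

**Remark 4.2.** If the matrices and classes are given by real algebraic numbers, then (b) is a first-order statement about real numbers. Solvability for all data is thus decidable, by Tarski's theorem [20].

The decision problem is NP-hard, for a reason familiar from unification theory [8]. Consider the equations $F(u_i)+F(v_i)=F(0)+F(f)$, together with $u_i+u_j+u_l=f$ for a given list of triples. Condition (c), applied to constant maps, forces each $u_i$ to be merged with $0$ or $f$. So the system is always solvable exactly when the triples form a satisfiable instance of one-in-three satisfiability, which is NP-complete [17].

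We next obtain a stronger conclusion for square systems, that is, for $m=n$.

**Definition 4.1.** A square system (1) is *singular* if there are a finite-dimensional Hilbert space $E$ and independently chosen linear maps $L_j:E\to E$ of type $\Omega_{\sigma(j)}$ such that $P+QL$ is not invertible, where $L=\operatorname{diag}(L_1,\dots,L_n)$. It is *separated* if, for some affine data on the real line, it has exactly one solution $u^*$, and $u_i^*\ne u_j^*$ whenever $i\ne j$ and $\sigma(i)=\sigma(j)$.

**Theorem 4.2.** Let (1) be square.

(a) If it is not singular, then it has exactly one solution for all data on every real Hilbert space.

(b) If it is singular and separated, and $H$ is infinite-dimensional, then some data on $H$ give infinitely many solutions, and other data give
$$\inf_{u\in H^n}\|Pu+QF(u)-Rf\|>0 .$$

**Proof.** (a) Statement (10) cannot hold for the identity merging, so this merging belongs to a formal solution. Taking $L=0$ shows that $P$ is invertible. Hence (1) is equivalent to (9), and Lemma 3.1 applies.

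(b) Normalize by subtracting the slopes of the affine data in Definition 4.1. These data become constants $b_s$, and $P$ is invertible. Put $W=-P^{-1}Q$.

*Step 1: reduction to independent operators.* Let $G_j$, $j\le n$, be any maps of type $\Omega_{\sigma(j)}$ with $\sup\|G_j\|\le M$. Put $r_0=1+\sqrt n\,M\|W\|$. Let $\chi:H\to[0,1]$ equal $1$ on the ball of radius $r_0$, and have bounded support and a small Lipschitz constant.

Multiply the scalars $b_s,f,u^*$ by one vector of $H$. Take this vector so long that the functions $\chi(\cdot-u_j^*)$ with equal labels have disjoint supports. Then
$$F_s(x)=b_s+\sum_{j:\ \sigma(j)=s}\chi(x-u_j^*)\,G_j(x-u_j^*)$$
is of type $\Omega_s$, by the two facts following (5). With $v=u-u^*$, we have
$$P^{-1}(Pu+QF(u)-Rf)=v-W\big(F_{\sigma(j)}(u_j)-b_{\sigma(j)}\big)_j .$$
For $\|v\|>r_0$, this has norm greater than $1$. For $\|v\|\le r_0$, it equals $v-WG(v)$, where $G(v)=(G_j(v_j))_j$. It therefore suffices to prove both assertions for $v-WG(v)$ with independent bounded maps $G_j$.

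*Step 2: infinitely many solutions.* Take $E,L$ such that $I-WL$ is not invertible. Write $H=E\otimes X$, with $X$ infinite-dimensional, and let $L_j$ act on the first factor. Given $t_0\in(0,1]$ and $r,\varepsilon>0$, choose a compactly supported $C^1$ function $\phi:[0,\infty)\to[0,t_0]$ with $\phi=t_0$ on $[0,r]$ and $|s\phi'(s)|\le\varepsilon$. Then
$$|\phi(s)-\phi(s')|\,s'\le\varepsilon(s-s')\qquad(0\le s'\le s).\tag{15}$$
So the bounded maps $G_j^0(x)=\phi(\|x\|)L_jx$ have the required types for small $\varepsilon$. The constant in (5) can be taken independent of $t_0$ and $r$. For $t_0=1$, every $v\in\ker(I-WL)$ with $\|v\|\le r$ solves $v=WG^0(v)$.

*Step 3: no approximate solution.* By [11], the closed unit ball of $X$ has a Lipschitzian self-map $\Psi$ with $\inf_x\|x-\Psi(x)\|>0$. Composing with the nearest point projection, we extend $\Psi$ to $X$ with the same property.

Let $t_*\in(0,1]$ be the first zero of $\det(I-tWL)$ on $E^n$. For $0\le t<t_*$, put $V(t)=(I-tWL)^{-1}W$. Then
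$$\frac d{dt}\log\det(I-tWL)=-\sum_j\operatorname{tr}\big(V_{jj}(t)L_j\big),$$
and this is unbounded as $t\uparrow t_*$. Hence there are $t_0\in(0,t_*)$, an index $j_0$ and unit vectors $e,e'\in E$ with $V_{j_0j_0}(t_0)e=\nu e'$, where $\nu\ge1$ is as large as we wish.

For $x\in E\otimes X$, let $x_{e'}\in X$ be its component along $e'$. Put $G_j=G_j^0$ for $j\ne j_0$, and
$$G_{j_0}(x)=G^0_{j_0}(x)+\nu^{-1}e\otimes\Psi(x_{e'}).$$
Fix $t_0$ with $\nu$ so large that these maps have the required types for all small $\varepsilon$.

Choose $c_0>0$ such that $\|(I-tWL)v\|\ge2c_0\|v\|$ for $0\le t\le t_0$, and put $r=(1+\|W\|)/c_0$. By (15), $G^0(v)=\phi(\|v\|)Lv+O(\varepsilon\|v\|)$. So for small $\varepsilon$ we have $\|v-WG^0(v)\|\ge c_0\|v\|$ for all $v$.

Now let $\varrho=v-WG(v)$ satisfy $\|\varrho\|\le1$. Then $\|v\|\le r$, and hence $G^0(v)=t_0Lv$. With $x=(v_{j_0})_{e'}$, solving the resulting linear equation gives
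$$v_{j_0}=e'\otimes\Psi(x)+\big((I-t_0WL)^{-1}\varrho\big)_{j_0}.$$
Therefore $\|\varrho\|\ge2c_0\|x-\Psi(x)\|$, which is bounded away from zero. □

We now return to the system (2). Let $0<r_i<\mu_i$ and $\Omega_i=\Omega(r_i,\mu_i)$ for $i=1,\dots,4$. Let $\mathcal P\subset\mathbb C$ be the set of all products
$$\frac{j_1(g_2-\rho t_1)}{g_1}\cdot\frac{j_2(h_2-\eta t_2)}{h_1},\tag{16}$$
where $j_1,j_2\in\Omega_0$, $t_1\in\Omega_1$, $t_2\in\Omega_2$, $g_1,g_2\in\Omega_3$ and $h_1,h_2\in\Omega_4$.

**Theorem 4.3.** (a) If $1\notin\mathcal P$, then (2) has exactly one solution for all $T_1,T_2,g,h$ of types $\Omega_1,\Omega_2,\Omega_3,\Omega_4$, respectively, and every maximal monotone $A$.

(b) If $1\in\mathcal P$ and $H$ is infinite-dimensional, then there are operators of these types and a strongly monotone Lipschitzian $A$ for which the pair of right sides of (2) is bounded away from zero on $H\times H$. Other such operators give infinitely many solutions.

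**Proof.** (a) The given operators are also of slightly smaller types $\Omega_i'=\Omega(r_i+\varepsilon,\mu_i-\varepsilon)$. The product (16) differs from $1$ when its variables range over the closures of $\Omega_0$ and of the $\Omega_i'$. Otherwise we could move $j_1,j_2$ into $\Omega_0$ and compensate by a small change of $g_1$ within $\Omega_3$. By compactness, (16) still differs from $1$ after $\Omega_0$ is replaced by a slightly larger concentric disc $\Omega_0'$.

The resolvents $J_1=(I+\rho A)^{-1}$ and $J_2=(I+\eta A)^{-1}$ are firmly nonexpansive, so they are of type $\Omega_0'$. As in [14], the system (2) is equivalent to
$$g(x)=J_1\big(g(y)-\rho T_1(y)\big),\qquad h(y)=J_2\big(h(x)-\eta T_2(x)\big).$$
Naming the eight arguments gives a square system. By Theorem 4.2(a), it suffices to show that it is not singular for the primed classes. We use the chord and arc arguments of [16].

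If it were singular, there would be linear maps of the corresponding types and $(x,y)\ne0$ such that
$$G_1x=\hat J_1w,\quad w=(G_2-\rho\hat T_1)y,\qquad H_1y=\hat J_2w',\quad w'=(H_2-\eta\hat T_2)x .$$
Since $G_1$ and $H_1$ are injective, the vectors $x,y,w,w'$ are all nonzero. Put
$$g_1=[G_1x:x],\quad j_1=[\hat J_1w:w],\quad z_1=[w:y],$$
$$h_1=[H_1y:y],\quad j_2=[\hat J_2w':w'],\quad z_2=[w':x].$$
Then $|j_1z_1j_2z_2|=|g_1h_1|$.

Let $\zeta=[G_2y:y]-\rho\,\overline{[\hat T_1y:y]}$. Taking components along and orthogonal to $y$, we find $\operatorname{Re}z_1=\operatorname{Re}\zeta$ and $0\le\operatorname{Im}z_1\le\operatorname{Im}\zeta$. So $z_1$ belongs to the set $\Omega_3'-\rho\Omega_1'$, which is convex and closed under conjugation. In the same way, $\bar z_2\in\Omega_4'-\eta\Omega_2'$.

The triangle inequality for angles gives
$$|\arg z_1-\arg z_2|\le\arg g_1+\arg h_1+\arg j_1+\arg j_2 .$$
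Each of $g_1,h_1,j_1,j_2$ stays in its class if its modulus is kept and its argument is replaced by one of no greater absolute value. We can therefore choose these four arguments so that $j_1z_1j_2\bar z_2=g_1h_1$. This makes (16) equal to $1$, a contradiction.

(b) We apply Theorem 4.2(b) to (3), with $J_A$ of type $\Omega_0$. Take numbers for which (16) equals $1$. The numbers $a_1=(j_1^{-1}-1)/\rho$ and $a_2=(j_2^{-1}-1)/\eta$ have positive real parts, so $(1+a_i)^{-1}\in\Omega_0$. On $E=\mathbb C$, let the eight occurrences act as multiplication by
$$g_1,\ g_2,\ h_2,\ h_1,\ t_1,\ t_2,\ (1+a_1)^{-1},\ (1+a_2)^{-1},$$
in the order of $u_1,\dots,u_8$. Then $y=1$, $x=j_1(g_2-\rho t_1)/g_1$ gives a nonzero solution. So (3) is singular.

On the real line, take linear $g,h$ and affine $T_1,T_2$ of the given types, and $A=aI$. For large $a$ the system has exactly one solution. The constant terms of $T_1,T_2$ can be chosen to make it $(x,y)=(1,0)$. Then $u_1\ne u_2$, $u_3\ne u_4$ and $u_7\ne u_8$. So (3) is separated.

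For single-valued $A$, each pair $(x,y)$ determines exactly one $u$ satisfying the first line of (3). The two remaining expressions in (3) are then the right sides of (2). Both assertions follow. □

**Remark 4.3.** Conditions (17) and (18) of [14] force both factors in (16) to have modulus less than $1$, and they persist when the classes are slightly enlarged. So the solution assumed there exists and is unique. This case also follows directly from the contraction principle.

In the opposite direction, real choices in (16) show that $1\in\mathcal P$ whenever
$$\rho r_1<\mu_3,\qquad\eta r_2<\mu_4,\qquad(\mu_3-\rho r_1)(\mu_4-\eta r_2)>r_3r_4 .$$
These inequalities hold for all sufficiently small $\rho$ and $\eta$. Hence, in infinite dimensions, small parameters never guarantee even approximate solvability of (2) over these classes.

**Conclusion.** We have characterized the systems (1) which are solvable for all data in an infinite-dimensional Hilbert space. Each of them reduces to the contraction principle by a finite certificate, and the certificate supplies a linearly convergent resolvent method. For all other systems, the unsolvable data are dense. Two questions remain open. The first is whether approximate solvability for all data forces a formal solution in general, which we have shown only for separated square systems. The second is to decide which systems with a formal solution remain solvable on the closures of the classes, where a priori bounds and the fixed point theory of nonexpansive maps [6] come into play.
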